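\documentclass[letterpaper]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myproposition}{Proposition}
\newenvironment{myexample}{\par\smallskip\noindent{\bf Running example:} \itshape}{\par\smallskip}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\par\medskip}
\newcommand{\DLex}{\mbox{\sc DoubleLex}\xspace}
\newcommand{\SLex}{\mbox{\sc SnakeLex}\xspace}
\newcommand{\LexChain}{\mbox{\sc LexChain}\xspace}
\newcommand{\SigHash}{\mbox{\sc SigHash}\xspace}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\sig}{\mathrm{sig}}

\begin{document}

\title{Nearly Complete Row and Column Symmetry Breaking
for 0/1 Matrices with Subexponential Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
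\institute{}
\maketitle

\begin{abstract}
We study how much row and column symmetry a static constraint can break
if it must also be propagated completely. On an $n$ by $n$ matrix of 0/1
variables, \DLex can leave factorially many solutions in a symmetry
class, and under the Exponential Time Hypothesis it cannot be made domain
consistent in $2^{o(n)}$ time. We improve on both bounds with one
constraint. It is generated in randomized polynomial time. With
probability at least $1-2^{-n}$, it leaves between $1$ and $O(n^2)$
solutions in \emph{every} symmetry class, and can be made domain
consistent from \emph{every} partial assignment in $2^{O(n^{4/5}\log n)}$
time. We also give randomly generated constraints that are propagated
completely in polynomial time and, with the same probability, leave
between $1$ and $n^{o(n)}$ solutions in every class. Both results extend
to graphs. The bounds are asymptotic and require 0/1 domains.
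\end{abstract}

\section{Introduction}

Many constraint models contain a matrix whose rows and columns can be
permuted freely \cite{flener}. A static constraint for breaking this
symmetry should leave few solutions in each symmetry class. It should also
be possible to propagate it, so that symmetric branches are cut before all
variables are assigned. Katsirelos, Narodytska and Walsh showed that the
standard choice, \DLex, does badly on both counts in the worst case
\cite{knw10}. It can leave $(n/2)!$ solutions in one class of $n$ by $n$
0/1 matrices, and enforcing domain consistency on it is NP-hard.

Is this due to the symmetry, or to the way that we break it? One might
expect that a constraint which breaks more symmetry can only be harder to
propagate. Our main result shows otherwise. For 0/1 matrices, we give a
randomized construction of a constraint that, with high probability,
leaves between $1$ and $O(n^2)$ solutions in every class and can be made
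domain consistent in $2^{O(n^{4/5}\log n)}$ time
(Theorem~\ref{tm:main}). This is subexponential in the number of
\emph{rows}, although there are $n^2$ variables and $(n!)^2$ symmetries.
We also show that polynomial time propagation does not force us to leave
factorially many solutions (Theorem~\ref{tm:poly}).
Table~\ref{t:summary} compares the bounds.

\begin{table}
\caption{\label{t:summary} Worst case bounds for $n$ by $n$ 0/1 matrices.
Here $\log^{(k)}$ is the logarithm iterated $k$ times. The last three rows
hold with probability at least $1-2^{-n}$ over the choice of the
constraint.}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Constraint & Solutions in a class & Time for domain consistency \\
\hline\hline
\LexChain on the rows \cite{lexchain} & $n^{\Theta(n)}$ & polynomial \\
\DLex \cite{flener,knw10,huang} & $n^{\Theta(n)}$ & not $2^{o(n)}$, under ETH \\
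\hline
Theorem~\ref{tm:poly}, any fixed $k$ & $(\log^{(k)} n)^{O(n)}$ & polynomial \\
Theorem~\ref{tm:poly}, largest $k$ & $2^{O(n)}$ & $n^{O(\log^* n)}$ \\
Theorem~\ref{tm:main} & $O(n^2)$ & $2^{O(n^{4/5}\log n)}$ \\
\hline
\end{tabular}
\end{table}

Our constraints do not order rows or columns. They thin out each class
with random parity constraints, at a rate given by Burnside's lemma. A
partial assignment with many free variables then always has support, and
one with few can be decoded by linear algebra. The main difficulty is that
parity constraints fail badly on some classes. We deal with this by making
their right hand sides depend on a \emph{signature} of the matrix, which
takes few values even when $2n\log n$ entries are unknown.

\section{Formal background}

We consider $r$ by $c$ matrices of 0/1 variables with $r,c\le n$, and add
matrices over $\F$. We assume that $n$ exceeds a suitable absolute
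constant, since smaller matrices can be handled by exhaustive search.
Logarithms written $\log$ are to base 2, and $d(\cdot,\cdot)$ is Hamming
distance.

The symmetry group is $G=S_r\times S_c$. An element $(\alpha,\beta)$ maps
a matrix $x$ to the matrix $x[\alpha,\beta]$ whose $(i,j)$ entry is
$x_{\alpha(i),\beta(j)}$. A \emph{class} is an orbit of $G$. We write
$\Aut(x)$ for the group of symmetries that fix $x$, and $\Fix(\sigma)$ for
the linear space of matrices fixed by $\sigma\in G$. A constraint is
\emph{sound} iff it has a solution in every class. It can then be added to
any problem with this symmetry without losing a class of solutions. Its
\emph{residue} is the largest number of solutions that it has in one class
(cf.\ \cite{huang}).

A \emph{box} is the set of completions of a partial assignment. A
constraint is \emph{domain consistent} (DC) on a box iff each remaining
value of each variable occurs in a solution in the box. We can enforce DC
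by deciding, for at most $2n^2$ boxes, whether they contain a solution.
The matrices in $\Fix(\sigma)$ are those that are constant on each cycle
of $\sigma$ on the cells. Hence, for a box $Q$, the set
$Q\cap\Fix(\sigma)$ is either empty or is obtained by fixing the values of
some cycles and leaving the other $f$ cycles free. We call such a set a
\emph{$\sigma$-box} of \emph{dimension} $f$. We can compute this
description in polynomial time.

By a \emph{random function} we mean one whose values are uniform and
$2n^2$-wise independent. Arguments and values will be bit strings of
polynomial length. Such a function can be sampled and evaluated in
polynomial time: take a random polynomial of degree less than $2n^2$ over
a large enough field of characteristic 2, and truncate its values. We need
two standard estimates.

\begin{mylemma}\label{l:conc}
Let $Y$ be a sum of $2n^2$-wise independent random variables in $[0,1]$,
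with mean $\mu\ge 64n^2$. Then $\mu/2<Y<3\mu/2$ except with probability at
most $8\cdot 4^{-n^2}$.
\end{mylemma}
\myproof
For even $\kappa\ge4$ and $\kappa$-wise independent summands in $[0,1]$,
Bellare and Rompel \cite{br} show that
$\Pr[|Y-\mu|\ge a]\le 8((\kappa\mu+\kappa^2)/a^2)^{\kappa/2}$. With
$\kappa=2n^2$ and $a=\mu/2$, the fraction is less than $1/4$.
\myqed

\begin{mylemma}\label{l:tail}
Let $h$ be a uniformly random linear map, or a uniformly random affine
map, from $\F^N$ to $\F^m$. Let $L\ge1$, let $U\subseteq\F^N$ have at most
$L2^m$ elements, and let $u$ be a positive integer. The probability that
$h$ is zero on at least $L2^{u+1}$ elements of $U$ is at most $2^{-u^2}$.
\end{mylemma}
\myproof
Count the ordered $u$-tuples of linearly independent elements of $U$ on
which $h$ is zero. Linearly independent vectors have independent uniform
images, so the expected count is at most $L^u$. Fewer than $u$ vectors
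span fewer than $2^u$ points. Hence, if $h$ has $L2^{u+1}$ zeros in $U$,
the count is at least $(L2^u)^u$. Apply Markov's inequality.
\myqed

\section{Double Lex}

We begin with the baseline. \DLex requires both the rows and the columns
to be in lexicographic order. The NP-hardness of propagating it is proved
in \cite{knw09,knw10}. To compare running times we need the size of the
reduction, so we give a short variant in which this is plainly linear. The
Exponential Time Hypothesis (ETH) implies that 3SAT with $v$ variables and
$q$ clauses has no $2^{o(v+q)}$ time algorithm \cite{ipz}.

\begin{myproposition}\label{p:eth}
Under ETH, DC cannot be enforced in $2^{o(n)}$ time on \DLex over 0/1
matrices with at most $n$ rows and columns.
\end{myproposition}
\myproof
Take a formula in which no clause repeats a variable. We build a partial
matrix $X$ whose rows and columns come in groups. The row groups are a
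single selector row, followed by a pair of rows for each clause. The
column groups are a triple for each variable, followed by a single last
column. In each triple the selector row is $0\,{*}\,1$, where $*$ is a
free cell that gives the truth value of the variable. Where a pair meets a
triple we put
\[
\begin{pmatrix}0&0&0\\ {*}&0&0\end{pmatrix},\qquad
\begin{pmatrix}1&1&{*}\\ 1&1&1\end{pmatrix}\qquad\mbox{or}\qquad
\begin{pmatrix}0&0&0\\ 0&0&0\end{pmatrix}
\]
if the variable occurs in the clause positively, negatively or not at all.
The last column is 1 in the upper row of each pair and 0 elsewhere.

Call an occurrence active iff its two rows differ. A pair of rows is
ordered iff it contains an active occurrence. If a variable is true, its
triple is ordered iff none of its negative occurrences is active. If it is
false, its triple is ordered iff none of its positive occurrences is
active. Thus all groups can be ordered iff the formula is satisfiable.

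Finally, consider
$\left(\begin{smallmatrix}0&T\\ R&X\end{smallmatrix}\right)$, where the
rows of $T$ are the indicator vectors of the column groups, and the
columns of $R$ are those of the row groups, each listed from the last
group to the first. This frame strictly orders all neighbouring rows and
columns, except that it ties those in the same group. So \DLex has a
solution iff the formula is satisfiable. There are $O(v+q)$ rows and
columns.
\myqed

\section{Breaking symmetry with parity constraints}

Each random parity constraint halves a class on average. However, classes
range in size from $1$ to as much as $r!\,c!$, so no single number of
parity constraints suits them all. Burnside's lemma removes this
imbalance. We use it in the form that Dixon and Wilf used to sample
unlabelled graphs \cite{dw}.

Let $\Lambda$ contain one element from each conjugacy class of $G$. These
correspond to pairs of integer partitions of $r$ and $c$, which give the
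cycle lengths. Hence $\Lambda$ can be listed in $2^{O(\sqrt n)}$ time. Let
$\sigma^G$ be the conjugacy class of $\sigma$, and $z_\sigma$ the order of
its centralizer. A permutation with $a_j$ cycles of length $j$ has a
centralizer of order $\prod_j j^{a_j}a_j!$, so $z_\sigma$ is easy to
compute.

\begin{mylemma}\label{l:burnside}
If $\mathcal{O}$ is the class of a matrix $a$, then for every
$\sigma\in G$,
\[
\frac{|\mathcal{O}\cap\Fix(\sigma)|}{z_\sigma}
=\frac{|\Aut(a)\cap\sigma^G|}{|\Aut(a)|}.
\qquad\mbox{Hence}\qquad
\sum_{\sigma\in\Lambda}\frac{|\mathcal{O}\cap\Fix(\sigma)|}{z_\sigma}=1 .
\]
\end{mylemma}
\myproof
There are $|\Aut(a)|\,|\mathcal{O}\cap\Fix(\sigma)|$ symmetries $g$ that
map $a$ into $\Fix(\sigma)$. These are the $g$ with
$g\sigma g^{-1}\in\Aut(a)$, of which there are
$z_\sigma|\Aut(a)\cap\sigma^G|$. The sum is 1 because the conjugacy
classes partition $G$.
\myqed

\begin{myexample}
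The six 3 by 3 permutation matrices form a class. The identity fixes all
six, and has $z_\sigma=36$. Swapping two rows and two columns fixes two,
and has $z_\sigma=4$. Rotating the rows and the columns fixes three, and
has $z_\sigma=9$. No other type of symmetry fixes any, and $6/36+2/4+3/9=1$.
\end{myexample}

Suppose that, for each $\sigma\in\Lambda$, we keep a random affine
subspace of $\Fix(\sigma)$ of density about $1/z_\sigma$. Every class then
keeps about one solution in expectation, and we can propagate by Gaussian
elimination on each subspace. For polynomial time we must discard most of
$\Lambda$. We show that a few cycle lengths are enough.

Let $p_0=2n$, and let $p_i$ be the least prime that is at least
$\max(5,\log p_{i-1})$. By Bertrand's postulate, this sequence strictly
decreases until it reaches $p_{k^*}=5$, where $k^*=O(\log^* n)$. For fixed
$k$ we have $p_k=O(\log^{(k)}n)$.

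We use a theorem of Mar\'oti \cite{maroti}: if $e\ge4$, a permutation
group of degree $\nu$ with no alternating composition factor of degree
greater than $e$ has order at most $(e!)^{(\nu-1)/(e-1)}$. Taking $e=p-1$,
a group of degree $\nu$ whose order is not divisible by a prime $p\ge5$
has order at most $p^\nu$.

\begin{mylemma}\label{l:group}
Let $1\le k\le k^*$. Every permutation group $\Gamma$ on at most $2n$
points has an element whose cycle lengths lie in $\{1,p_1,\ldots,p_k\}$
and whose centralizer in $\Gamma$ has order at most $p_k^{2n}$.
\end{mylemma}
\myproof
Let $\Gamma_0=\Gamma$. For $i=1,\ldots,k$, choose $g_i\in\Gamma_{i-1}$
with $g_i^{p_i}=1$ so that the set $\Omega_i$ of points that it moves is
as large as possible. Let $\Gamma_i$ be the subgroup of $\Gamma_{i-1}$
that fixes every point of $\Omega_i$. Then $p_i$ does not divide
$|\Gamma_i|$. Otherwise $\Gamma_i$ has an element of order $p_i$, and its
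product with $g_i$ contradicts the choice of $g_i$. The sets $\Omega_i$
are disjoint, so $g=g_1\cdots g_k$ has the required cycle lengths.

Let $C_i$ consist of the elements of $\Gamma_i$ that commute with $g$. The
group $C_{i-1}$ permutes the $\nu_i=|\Omega_i|/p_i$ cycles of $g$ of
length $p_i$. The group that it induces on them has order at most
$p_{i-1}^{\nu_i}$. For $i=1$ this is because $\nu_1!\le(2n)^{\nu_1}$, and
for $i>1$ it is Mar\'oti's bound. An element that maps each of these
cycles to itself rotates each of them. As $p_{i-1}$ and $p_i$ are both at
most $2^{p_i}$,
\[
|C_{i-1}|/|C_i|\ \le\ (p_{i-1}p_i)^{\nu_i}\ \le\ 4^{|\Omega_i|}
\ \le\ p_k^{|\Omega_i|}.
\]
Finally, $C_k$ acts faithfully on the $\nu$ points outside all the
$\Omega_i$, so $|C_k|\le p_k^\nu$ by Mar\'oti's bound. Multiplying gives
$|C_0|\le p_k^{2n}$.
\myqed

\begin{mytheorem}\label{tm:poly}
Let $1\le k\le k^*$. For 0/1 matrices with at most $n$ rows and columns,
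we can generate in randomized $n^{O(k)}$ time a constraint on which DC can
be enforced in $n^{O(k)}$ time. With probability at least $1-2^{-n}$, it
is sound and has residue at most $8n^2(n+1)^{2k}(2p_k)^{2n}$.
\end{mytheorem}
\myproof
Let $\Lambda_k$ contain the elements of $\Lambda$ whose row and column
cycles have lengths in $\{1,p_1,\ldots,p_k\}$. There are at most
$(n+1)^{2k}$ of them. Let $L=p_k^{2n}$ and
$m'_\sigma=\max(0,\lfloor\log(z_\sigma/L)\rfloor)$. For
$\sigma\in\Lambda_k$ and $1\le i\le2n^2$, choose independent uniformly
random affine maps $h_{\sigma,i}$ from matrices to $\F^{m'_\sigma}$. The
constraint accepts $x$ iff $x\in\Fix(\sigma)$ and $h_{\sigma,i}(x)=0$ for
some $\sigma$ and $i$. To test a box, we solve one linear system for each
$\sigma$ and $i$.

For soundness, let $\mathcal{O}$ be the class of $a$. Apply
Lemma~\ref{l:group} to $\Aut(a)$, acting on the $r+c$ rows and columns.
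The resulting element has at least $|\Aut(a)|/L$ conjugates in $\Aut(a)$,
and is conjugate in $G$ to some $\sigma\in\Lambda_k$. By
Lemma~\ref{l:burnside}, $U=\mathcal{O}\cap\Fix(\sigma)$ is non-empty and
has at least $z_\sigma/L$ elements. The number $Y$ of zeros of
$h_{\sigma,i}$ in $U$ therefore has mean $\mu\ge1$. The values of a random
affine map are pairwise independent, so
$\Pr[Y>0]\ge\mu^2/\mathbb{E}[Y^2]\ge\mu^2/(\mu+\mu^2)\ge1/2$. Hence
$\mathcal{O}$ loses all its solutions with probability at most
$2^{-2n^2}$. There are at most $2^{n^2}$ classes.

For the residue, Lemma~\ref{l:burnside} gives
$|\mathcal{O}\cap\Fix(\sigma)|\le z_\sigma\le 2L\cdot2^{m'_\sigma}$ for
all $\mathcal{O}$ and $\sigma$. By Lemma~\ref{l:tail} with $u=2n$, the map
$h_{\sigma,i}$ has fewer than $4L\cdot2^{2n}$ zeros in this set, except
with probability $2^{-4n^2}$. Take a union bound over $\mathcal{O}$,
$\sigma$ and $i$, and add up the zeros over $\sigma$ and $i$.
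\myqed

Fixed $k$ gives polynomial time and residue $(\log^{(k)}n)^{O(n)}$, which
is $n^{o(n)}$. Taking $k=k^*$ gives $n^{O(\log^*n)}$ time and residue
$2^{O(n)}$.

\section{Signatures}

Let $H=\lceil 2n\log n\rceil$, which is at least $\log|G|$. There is a
reason why a system of at most $H$ parity constraints cannot separate the
members of every class. Divide the columns of an $n$ by $n$ matrix into
groups, each made of $\lceil3\log n\rceil$ pairs. Swapping all the pairs
in one group changes the parities by a linear function of the differences
between the paired columns. These differences have more than $H$ bits, so
some non-zero choice of them changes no parity. If we make such a choice
in every group, we get $2^{\Omega(n/\log n)}$ symmetric matrices with the
same parities. This resembles Joux's construction of multicollisions
\cite{joux}.

The example relies on having many choices for the differences between
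columns. We will use a signature to detect exchanges of rows or columns
that are far apart. Only sparse differences are then left for the parity
constraints to detect. Set
\[
t=\lceil n^{4/5}\rceil,\qquad \gamma=n^{-1/5},\qquad
D=\lceil4n^{2/5}\ln n\rceil,\qquad
\Delta=\lceil 2Dn/t\rceil=O(n^{3/5}\log n).
\]
Two columns of $x$ are \emph{near} iff their distance is at most $\Delta$,
and \emph{far} otherwise. The \emph{column components} of $x$ are the
connected components of the graph on column indices that joins near
columns. Row components are defined in the same way. The \emph{cluster}
$\Cl(x)$ is the set of all $x[\alpha,\beta]$ where $(\alpha,\beta)\in G$
maps each row and column component of $x$ to itself. Such a matrix has the
same components as $x$, so the clusters partition each class.

\begin{myexample}
Any two rows or columns of a permutation matrix are at distance 2, so the
permutation matrices form a single cluster. At the other extreme, if all
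rows and all columns of a matrix are pairwise far, then its cluster
contains nothing else.
\end{myexample}

Up to translation, there are far fewer clusters than matrices.

\begin{mylemma}\label{l:shapes}
As $x$ ranges over all matrices, there are at most $2^{O(t^2\log^2n)}$
different sets $x+\Cl(x)$.
\end{mylemma}
\myproof
Choose a rooted spanning tree of near pairs in each component. For each
row and column, record its parent, if it has one, and the at most $\Delta$
positions where it differs from its parent. There are at most
$(n+1)^{2n(\Delta+1)}=2^{O(t^2\log^2n)}$ such records. A record determines
the components, and the sum of any two rows or any two columns in the same
component. If $(\alpha,\beta)$ preserves the components, the $(i,j)$ entry
of $x+x[\alpha,\beta]$ is
\[
(x_{i,j}+x_{i,\beta(j)})+(x_{i,\beta(j)}+x_{\alpha(i),\beta(j)}),
\]
and the record determines both brackets. It therefore determines
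$x+\Cl(x)$.
\myqed

A signature must nearly determine the cluster of a matrix within its
class. At the same time, it must take few values on a box with $H$ free
cells, wherever these are.

\begin{mylemma}\label{l:sig}
We can generate in randomized polynomial time a description of a function
$\sig$ from matrices to strings of polynomial length, for which the
following hold with probability $1-2^{-\Omega(n^2)}$.
\begin{enumerate}
\item[(a)] We can compute $\sig(x)$ in $2^{O(t\log n)}$ time.
\item[(b)] Given any box with at most $H$ free cells, we can compute in
$2^{O(t\log n)}$ time a list that includes the signature of every matrix
in the box.
\item[(c)] The matrices with a given class and a given signature lie in at
most $n^{4t}$ clusters.
\end{enumerate}
\end{mylemma}
\myproof
The signature is a very noisy copy of a few rows and columns, taken from a
fixed sparse list of words.

\emph{Samples.} A \emph{sample} for $x$ is a set $I$ of at most $2t$ rows
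such that any two far columns differ in at least $D$ rows of $I$. To see
that one exists, take each row independently with probability $t/n$. By
Markov's inequality, $|I|\le2t$ with probability at least $1/2$. Two far
columns differ in at least $2D$ rows of $I$ on average. By Chernoff's
bound, they differ in fewer than $D$ with probability at most
$\exp(-D/4)$, and $n^2\exp(-D/4)<1/2$. We let $I$ be the first sample in
some fixed order.

Let $y_j\in\{0,1\}^{2t}$ list the entries of column $j$ in the rows of
$I$, in order, padded with zeros. Divide the columns into at most $t$
consecutive \emph{blocks} of $w=\lceil n/t\rceil$ columns, the last
possibly shorter. The \emph{string} of a block is the concatenation of its
$y_j$, padded with zeros to length $\ell=2tw$. Note that
$2n\le\ell\le4n$.

\emph{Fitting words.} Let $\rho=\lfloor(1/2-\gamma)\ell\rfloor$. For a
word $v\in\{0,1\}^\ell$ and a column $j$ of a block, let $v_j$ be the part
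of $v$ in the positions of $y_j$. We say that $v$ \emph{fits} the block
iff it is at distance exactly $\rho$ from the string of the block, and
\begin{equation}\label{e:fit}
d(v_j,y_j)<d(v_j,y_{j'})
\end{equation}
for every column $j$ of the block and every column $j'$ of $x$ that is far
from $j$.

At least half of the words at distance $\rho$ fit. Indeed, flip each bit
of the string independently with probability $\rho/\ell\le1/2-\gamma$.
Inequality (\ref{e:fit}) fails only if we flip at least half of the
positions where $y_j$ and $y_{j'}$ differ. There are at least $D$ of
these, so by Hoeffding's inequality this has probability at most
$\exp(-2\gamma^2D)\le n^{-8}$. The most likely number of flips is $\rho$,
so it occurs with probability at least $1/(\ell+1)$. Conditional on it,
the word is uniform among those at distance $\rho$, and fails to fit with
probability at most $(\ell+1)n^{-6}\le1/2$.

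\emph{The list of words.} Let $\theta=\binom{\ell}{\rho}2^{-\ell}$. For
$\rho\le i<\ell$ we have
\[
\binom{\ell}{i+1}\Big/\binom{\ell}{i}\ \le\ \frac{\ell-\rho}{\rho+1}
\ \le\ \frac{1+2\gamma+2/\ell}{1-2\gamma}\ \le\ \exp(5\gamma).
\]
Hence, for $f\ge0$, a ball of radius $\rho+f$ contains a fraction between
$\theta$ and $(\ell+1)\theta\exp(5\gamma f)$ of all words. Comparing with
the central binomial coefficient also gives
$1/\theta\le(\ell+1)\exp(5\gamma(\gamma\ell+1))=2^{O(n^{3/5})}$.

Let the \emph{codewords} be the values in $\{0,1\}^\ell$ of a random
function at the arguments $1,\ldots,\lceil n^3/\theta\rceil$, counted with
multiplicity. For a given matrix and block, the expected number of fitting
codewords is at least $n^3/2$. For a given ball of radius $\rho+f$, with
$0\le f\le\ell$, the expected number of codewords is at least $n^3$ and is
$O(n^4\exp(5\gamma f))$. We apply Lemma~\ref{l:conc} to the blocks of all
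matrices and their transposes, and to all these balls. There are at most
$2t\,2^{n^2}+(\ell+1)2^\ell$ cases. With probability
$1-2^{-\Omega(n^2)}$, every block therefore has a fitting codeword, and
every ball of radius $\rho+f$ contains at most $n^5\exp(5\gamma f)$
codewords. We assume this from now on.

The signature of $x$ consists of $I$ and the first fitting codeword for
each block, followed by the same data for the transpose of $x$. We write
$J$ for the sample of the transpose, which is a set of columns of $x$.
(If a block has no fitting codeword, we use the zero word.) Exhaustive
search over samples and codewords proves (a).

\emph{Proof of (b).} Fix a matrix $x^0$ in the box, and try each of the at
most $(n+1)^{2t}$ sets $I$. Suppose that block $b$ has $f_b$ free cells in
the rows of $I$, so that $\sum_bf_b\le H$. If $x$ is in the box and has
sample $I$, then its codeword for block $b$ is within distance $\rho+f_b$
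of the string obtained from $x^0$ and $I$. We find all such codewords by
scanning the list. The number of combinations is at most
\[
(n+1)^{2t}\,n^{5t}\exp(5\gamma H)=2^{O(t\log n)} .
\]
We do the same for the transpose, and output all pairs.

\emph{Proof of (c).} Fix a matrix $a$ in the class. Write each matrix that
has the given class and signature as $a[\pi,\tau]$ with $(\pi,\tau)\in G$.
There are at most $n^{4t}$ possibilities for the restrictions of $\pi$ to
$I$ and of $\tau$ to $J$. We show that if $x=a[\pi,\tau]$ and
$x'=a[\pi',\tau']$ have the same restrictions, then they lie in the same
cluster.

For a column index $q$, let $a_q$ be the vector $(a_{\pi(i),q})_{i\in I}$,
padded with zeros. It is unchanged if we replace $\pi$ by $\pi'$. The
sampled columns of $x$ are $y_j=a_{\tau(j)}$, and those of $x'$ are
$a_{\tau'(j)}$. Fix $j$. The common signature supplies $v_j$. Choose $q$
to minimize $d(v_j,a_q)$. If columns $q$ and $\tau(j)$ of $a$ were far,
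then (\ref{e:fit}) with $j'=\tau^{-1}(q)$ would contradict this choice.
So column $q$ of $a$ is near column $\tau(j)$, and by the same argument it
is near column $\tau'(j)$. Thus $\tau(j)$ and $\tau'(j)$ lie in the same
component of $a$. It follows that $\beta=\tau^{-1}\tau'$ preserves each
column component of $x$. Using the transpose, $\alpha=\pi^{-1}\pi'$
preserves each row component. Since $x'=x[\alpha,\beta]$, we have
$x'\in\Cl(x)$.
\myqed

\section{Nearly complete symmetry breaking}

We now combine signatures with parity constraints. Let
$m_\sigma=\lceil\log z_\sigma\rceil\le H$. Choose a uniformly random
linear map from matrices to $\F^H$, and let $h_\sigma$ consist of its
first $m_\sigma$ coordinates. Assume that $\sig$ has the properties in
Lemma~\ref{l:sig}.

\begin{mylemma}\label{l:buckets}
There is a power of two $B=2^{O(t\log n)}$, computable from $n$ in
polynomial time, such that with probability at least $1-2^{-2n}$ the
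following hold for all $\sigma\in\Lambda$.
\begin{enumerate}
\item[(a)] At most $B$ matrices in $\Fix(\sigma)$ have any given class,
signature and value of $h_\sigma$.
\item[(b)] In a $\sigma$-box of dimension at most $m_\sigma$, at most $B$
matrices have any given value of $h_\sigma$.
\end{enumerate}
\end{mylemma}
\myproof
Let $P$ be either the intersection of a cluster with $\Fix(\sigma)$, or a
$\sigma$-box of dimension at most $m_\sigma$. Then $|P|\le2^{m_\sigma}$,
in the first case by Lemma~\ref{l:burnside}. Consider the translates $x+P$
with $x\in P$. In the first case, $x+P=(x+\Cl(x))\cap\Fix(\sigma)$, so
Lemma~\ref{l:shapes} bounds their number. In the second case, $x+P$
depends only on the set of free cycles, for which there are at most
$(n^2+1)^H$ choices. In all there are $2^{O(t^2\log^2n)}$ pairs
$(\sigma,x+P)$.

Apply Lemma~\ref{l:tail} to each pair, with $L=1$ and
$u=Ct\lceil\log n\rceil$ for a large enough integer constant $C$. With
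probability at least $1-2^{-2n}$, each $h_\sigma$ has fewer than $2^{u+1}$
zeros in each of its translates. If $x,x'\in P$ and
$h_\sigma(x)=h_\sigma(x')$, then $x+x'$ is a zero in $x+P$. So $h_\sigma$
takes each value fewer than $2^{u+1}$ times on each $P$. By
Lemma~\ref{l:sig}(c), we can take $B$ to be the least power of two that is
at least $n^{4t}2^{u+1}$.
\myqed

Solutions of the parity constraints can thus come in groups, but of size
at most $B$. We first admit enough groups to make their total size
predictable, and then discard individual solutions at random. Let
$W=256n^2$. Choose two further independent random functions $b$ and
$\phi$, with values $b(\sigma,i,s)\in\F^{m_\sigma}$ and
$\phi(\sigma,i,x)\in\{0,\ldots,B-1\}$. The constraint \SigHash accepts $x$
iff there are $\sigma\in\Lambda$ and $1\le i\le WB$ such that
\begin{equation}\label{e:def}
x\in\Fix(\sigma),\qquad h_\sigma(x)=b(\sigma,i,\sig(x)),\qquad
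\phi(\sigma,i,x)=0 .
\end{equation}
Its description is one linear map and three random functions. It depends
only on the dimensions of the matrix, and is chosen once, before search.

\begin{mytheorem}\label{tm:main}
For 0/1 matrices with at most $n$ rows and columns, a description of
\SigHash can be generated in randomized polynomial time. With probability
at least $1-2^{-n}$, both of the following hold.
\begin{enumerate}
\item Every symmetry class contains at least one and at most $576n^2$
solutions.
\item Given the description, a deterministic algorithm enforces DC on
every box in $2^{O(n^{4/5}\log n)}$ time.
\end{enumerate}
\end{mytheorem}
\myproof
Fix $\sig$ and the maps $h_\sigma$ so that the conclusions of
Lemmas~\ref{l:sig} and~\ref{l:buckets} hold. We consider two kinds of
\emph{test set}. For each class $\mathcal{O}$, we take the set of pairs
$(\sigma,x)$ with $\sigma\in\Lambda$ and
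$x\in\mathcal{O}\cap\Fix(\sigma)$. For each $\sigma\in\Lambda$ and each
$\sigma$-box $P$ of dimension exactly $m_\sigma$, we take
$\{\sigma\}\times P$. Every test set $T$ satisfies
\begin{equation}\label{e:weight}
\frac12\ \le\ \sum_{(\sigma,x)\in T}2^{-m_\sigma}\ \le\ 1 .
\end{equation}
For the first kind this follows from Lemma~\ref{l:burnside}, and for the
second the sum is 1.

Fix $T$. A \emph{candidate} is a triple $(\sigma,i,x)$ with
$(\sigma,x)\in T$, $1\le i\le WB$ and
$h_\sigma(x)=b(\sigma,i,\sig(x))$. Let $Y_{\sigma,i,s}$ count the
candidates with given $\sigma$ and $i$ and with $\sig(x)=s$. It depends
only on $b(\sigma,i,s)$, so these variables are $2n^2$-wise independent.
By Lemma~\ref{l:buckets}, $Y_{\sigma,i,s}/B$ lies in $[0,1]$. By
(\ref{e:weight}), the sum of all $Y_{\sigma,i,s}/B$ has mean between $W/2$
and $W$. By Lemma~\ref{l:conc}, there are between $WB/4$ and $3WB/2$
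candidates, except with probability $8\cdot4^{-n^2}$.

Now fix such a function $b$. Each candidate has $\phi(\sigma,i,x)=0$ with
probability $1/B$, and these events are $2n^2$-wise independent. The
expected number that occur is between $W/4=64n^2$ and $3W/2$. By
Lemma~\ref{l:conc} again, the number of candidates that satisfy
(\ref{e:def}) is positive and at most $9W/4=576n^2$, except with
probability $8\cdot4^{-n^2}$.

There are at most $2^{n^2}+|\Lambda|\,3^{n^2}$ test sets, so this holds
for all of them with probability $1-2^{-\Omega(n^2)}$. Including
Lemmas~\ref{l:sig} and~\ref{l:buckets}, the total probability of failure
is at most $2^{-n}$. Test sets of the first kind give the first claim.
Those of the second kind show that every $\sigma$-box of dimension
$m_\sigma$ contains a solution, and hence so does every $\sigma$-box of
larger dimension.

We decide whether a box $Q$ contains a solution as follows.
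\begin{enumerate}
\item Compute $Q_\sigma=Q\cap\Fix(\sigma)$ for each $\sigma\in\Lambda$. If
some $Q_\sigma$ is non-empty and has dimension at least $m_\sigma$, answer
yes.
\item Otherwise, taking $\sigma$ to be the identity shows that $Q$ has
fewer than $H$ free cells. List its possible signatures by
Lemma~\ref{l:sig}(b).
\item For each non-empty $Q_\sigma$, each $i\le WB$ and each listed $s$,
find all $x\in Q_\sigma$ with $h_\sigma(x)=b(\sigma,i,s)$ by Gaussian
elimination. Answer yes iff one of them has $\sig(x)=s$ and
$\phi(\sigma,i,x)=0$.
\end{enumerate}
We have just shown that step 1 is correct. Step 3 finds every triple that
satisfies (\ref{e:def}) with $x\in Q$, since $\sig(x)$ is on the list. By
Lemma~\ref{l:buckets}(b), each linear system in step 3 has at most $B$
solutions. Each of $|\Lambda|$, $WB$, the length of the list and the time
to compute a signature is $2^{O(t\log n)}$, and so is their product. At
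most $2n^2$ such tests enforce DC.
\myqed

The probability here is only over the initial choice of the constraint. A
successful choice works for all classes and all partial assignments, and
so for any problem constraints and any branching heuristic. By
Proposition~\ref{p:eth}, under ETH \DLex has no deterministic propagator
that is as fast as that of \SigHash.

\section{Other matrix models}

In graph search problems, the same permutation acts on the rows and the
columns. In other models, only some rows and columns are interchangeable.
The construction covers both, provided in the second case that there are
not too many kinds of row and column.

\begin{mytheorem}
Theorems~\ref{tm:poly} and~\ref{tm:main} hold for simple graphs on $n$
vertices under isomorphism, with a 0/1 variable for each possible edge.
Theorem~\ref{tm:main} also holds for 0/1 matrices whose rows and columns
are partitioned into at most $n^{3/5}$ sets, each of which can be permuted
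freely.
\end{mytheorem}
\myproof
The proofs of Lemmas~\ref{l:burnside}, \ref{l:shapes} and~\ref{l:sig}
apply to any subgroup $G$ of $S_r\times S_c$, with classes and clusters
defined by that subgroup. Lemma~\ref{l:buckets} and Theorem~\ref{tm:main}
need in addition that we can list $\Lambda$ and the numbers $z_\sigma$ in
$2^{O(t\log n)}$ time. With interchangeable sets of sizes $n_j$, a
conjugacy class is a choice of an integer partition of each $n_j$. There
are $2^{O(\sum_j\sqrt{n_j})}$ choices, and
$\sum_j\sqrt{n_j}\le\sqrt{2n\cdot n^{3/5}}=O(t)$.

For graphs, take $G=\{(\pi,\pi):\pi\in S_n\}$ and restrict to the linear
space of symmetric matrices with zero diagonal. Boxes and $\sigma$-boxes
now refer to edges and cycles of edges. In step 2 of the propagator, fewer
than $\log n!$ edges are free. The box is therefore contained in a box of
matrices with at most $H$ free cells, to which Lemma~\ref{l:sig}(b)
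applies. For Theorem~\ref{tm:poly}, apply Lemma~\ref{l:group} to the
action on the vertices. The other steps are unchanged.
\myqed

\section{Other related work}

Crawford {\it et al.} introduced lex-leader constraints, which have
residue 1, and showed that they are NP-hard to check \cite{clgr}.
Narodytska and Walsh extended this hardness to other orderings
\cite{nw13}. For matrices, the lex-leader constraint can be checked in
$n!$ times polynomial time \cite{knw10}. \DLex \cite{flener} and \SLex
\cite{snake} relax lex-leader constraints. Huang and Lee proved that the
residue of \DLex is at most $\min(r!,c!)$ \cite{huang}. For graphs, Codish,
Janota and Stuckey computed compact constraints for up to 25 vertices, and
measured the average number of solutions that they leave in a class
\cite{cjs}.

Anders, Brenner and Rattan considered arbitrary choices of representatives
\cite{abr}. They showed that generating a complete symmetry breaking
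predicate for row and column symmetry in polynomial time would put graph
isomorphism in coNP. They also observed that Babai's canonical form
\cite{babai19} gives a complete constraint that can be checked in
quasipolynomial time. This tests complete assignments, and does not decide
whether a partial assignment has support. Goldberg's algorithm lists
unlabelled graphs with polynomial delay \cite{goldberg}, but does not
answer such queries either. We know of no earlier sound constraint on
square 0/1 matrices with proven residue $n^{o(n)}$ on which DC can be
enforced in $2^{o(n)}$ time.

Several of our tools come from elsewhere. Lemma~\ref{l:burnside} underlies
the sampling method of Dixon and Wilf \cite{dw}. Thinning a set by random
parities is familiar from Valiant and Vazirani \cite{vv} and from
Goldwasser and Sipser \cite{gs}. We claim no novelty for
Lemma~\ref{l:tail}. Passing to linearly independent tuples goes back to
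Zyablov and Pinsker \cite{zp}, and the loads of linear hashing are studied
in \cite{alon,bshouty}. Distinguishing vertices by a random sample is a
technique from canonical labelling \cite{babai80}. Listing the nearby
words of a random code block by block is used in nearest neighbour search
\cite{bdgl}.

\section{Conclusions}

For 0/1 matrix models, a static constraint can break much more symmetry
than \DLex and, under ETH, still be asymptotically cheaper to propagate.
With high probability, our randomly generated constraint leaves $O(n^2)$
solutions in every class and can be made domain consistent in
$2^{O(n^{4/5}\log n)}$ time. With polynomial time propagation, we can
leave $n^{o(n)}$ solutions in every class.

These results have limits. The constants are large, we have run no
experiments, and we do not claim an advantage at the sizes solved in
practice. We do not know how to certify efficiently that a random choice
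has succeeded, nor how to check \SigHash in polynomial time. Larger
domains are not covered, since their boxes need not be affine spaces. It
remains open whether polynomial residue is possible with polynomial time
propagation, and whether residue 1 is possible with subexponential time
propagation.

\end{document}
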